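\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb,cite,geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\fri}{fri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}

\title{Compact convex sets with dense faces and with prescribed lattices of closed faces}
\author{Claude}
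\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct a compact convex subset of $L_p$, $0\le p<1$, that has more than one point and in which every nonempty face is dense. This set coincides with its face relative interior, and it is the convex hull of each of its nonempty relatively open subsets. The result strengthens Roberts' counterexample to the Krein--Milman theorem outside locally convex spaces.

We also characterise the lattices of closed faces of metrizable compact convex sets: they are exactly the lattices of closed subsets of a compact metrizable space that are stable under a $\sigma$-compact ternary relation. In particular, every finite lattice occurs.
\end{abstract}

\section{Introduction}

D\'iaz Mill\'an and Roshchina \cite{DMR} defined the face relative interior of a convex set as the set of points whose minimal face is dense. They showed that it is nonempty for nonempty CS-closed sets in separable completely metrizable spaces. They also showed that the face relative interiors of faces, grouped according to the closures of these faces, partition any convex set. Their arguments do not use local convexity. This leads to the question of how much facial structure a convex set must have in a general topological vector space. Does a compact convex set with more than one point always have a point outside its face relative interior? How can its closed faces be arranged?

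In a locally convex space the Krein--Milman theorem answers the first question and severely restricts the second. Roberts \cite{Roberts77,Roberts76} showed that without local convexity a compact convex set may have no extreme points. His method of needle points is developed in \cite{KP80,KPR,Weber}, the topological type of his example is determined in \cite{NSA}, and recent work on needle points can be found in \cite{JiCui}. A minimal nonempty closed face of Roberts' set is a nontrivial compact convex set with no proper \emph{closed} faces. This does not settle the first question, because the closure of a face need not be a face. We are not aware of an earlier answer to either question.

We answer the first question in the negative: there is a compact convex set $K\subseteq L_p$ with more than one point in which \emph{every nonempty face is dense}. In Section~\ref{sec:dense} we show that this is equivalent to saying that no proper convex subset of $K$ has an interior point relative to $K$. Thus the familiar absence of nontrivial open convex sets in $L_p$ can be reproduced inside a compact set.

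Section~\ref{sec:needles} contains the probabilistic estimates that we need, and the construction is carried out in Section~\ref{sec:main}. The main result, Theorem~\ref{thm:main}, shows that every compact convex subset of a quasi-Banach space has an arbitrarily small enlargement of this kind in a bigger space. The theorem also allows us to keep a prescribed face, which produces partitions with any finite number of classes.

In Section~\ref{sec:lattices} we answer the second question for metrizable compact convex sets. For polytopes, describing the face lattices is the classical Steinitz problem (see \cite{Ziegler}); a related realisation problem for dimensions of faces is solved in \cite{RSY}. Theorem~\ref{thm:lattice} says that in general topological vector spaces a simple necessary condition is also sufficient. Every finite lattice is a lattice of closed faces, and so is the lattice of closed subgroups of any compact metrizable group, with a least element added. Two open questions are stated in the conclusions.

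\section{Dense faces: definitions and first consequences}\label{sec:dense}

All vector spaces are real, and all vector topologies are Hausdorff. A convex subset $F$ of a convex set $C$ is a \emph{face} if it contains the endpoints of every segment in $C$ whose relative interior it meets. The smallest face containing $x\in C$ is
\begin{equation}\label{eq:minface}
F_{\min}(x,C)=\{y\in C\,|\,x\in ty+(1-t)C\text{ for some }t\in(0,1)\},
\end{equation}
see \cite[Proposition~4.1]{Weis}. Following \cite{DMR}, we put
\[
\fri C=\{x\in C\,|\,C\subseteq\overline{F_{\min}(x,C)}\}.
\]
The classes of the partition in \cite[Section~5]{DMR} are the nonempty sets of the form $\bigcup\{\fri E\,|\,E\text{ is a face of }C,\ \overline E=\overline F\}$, where $F$ is a face of $C$. We call it the \emph{facial partition} of $C$.

\begin{proposition}\label{prop:open}
Let $C$ be a bounded, sequentially complete convex set in a topological vector space, and let $U\subseteq C$ be relatively open. Then $U$ meets every nonempty face of $C$ if and only if $\co U=C$.
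\end{proposition}

\begin{proof}
If $x\in\co U$, then $F_{\min}(x,C)$ meets $U$. Conversely, suppose that $U$ meets every nonempty face. For $s>0$ and $r\in sC$, call $t\in(0,s]$ \emph{admissible} for $(r,s)$ if $r-tu\in(s-t)C$ for some $u\in U$. Admissible numbers exist by \eqref{eq:minface}.

Fix $x\in C$ and let $(r_0,s_0)=(x,1)$. While $s_{n-1}>0$, choose an admissible $t_n$ for $(r_{n-1},s_{n-1})$ that is at least half the supremum of all admissible numbers. With the corresponding $u_n\in U$, put $(r_n,s_n)=(r_{n-1}-t_nu_n,s_{n-1}-t_n)$. If the process stops, then $x\in\co U$.

Otherwise $t_n\to0$ and $s_n$ decreases to some $s\ge0$. Suppose that $s>0$. Since $r_n-r_l\in(s_n-s_l)C$ for $l>n$, the assumptions on $C$ imply that $r_n$ converges to some $r\in sC$, and that $r_n-r\in(s_n-s)C$. Any number admissible for $(r,s)$ is then admissible for every $(r_n,s_n)$, which contradicts $t_n\to0$. Hence $s=0$ and $r_n\to0$. The points $u_n'=(t_1u_1+r_n)/(t_1+s_n)$ belong to $C$ and converge to $u_1$. For large $n$ they lie in $U$, and
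\[
x=(t_1+s_n)u_n'+t_2u_2+\dots+t_nu_n\in\co U.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:equiv}
For a nonempty, bounded, sequentially complete convex set $C$ the following are equivalent.
\begin{enumerate}
\item $\fri C=C$.
\item Every nonempty face of $C$ is dense in $C$.
\item $C=\co U$ for every nonempty relatively open $U\subseteq C$.
\end{enumerate}
In a locally convex space these conditions hold only when $C$ is a singleton.
\end{corollary}

\begin{proof}
Every nonempty face contains the minimal faces of its points, so the first two conditions are equivalent. The last two are equivalent by Proposition~\ref{prop:open}. In a locally convex space, any point has an open convex neighbourhood that misses any other given point.
\end{proof}

\begin{remark}
The last assertion fails for the quasi-relative interior. Peck \cite{Peck} found closed bounded convex sets without support points in Fr\'echet spaces, and these satisfy $\qri C=C$. So $\fri C=C$ is a strictly stronger requirement, even for closed bounded sets.
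\end{remark}

\section{Needle variables}\label{sec:needles}

Fix $0<p<1$. By a \emph{$p$-Banach space} we mean a vector space $X$ that is complete under a metric $\|x-y\|$, where
\[
\|x+y\|\le\|x\|+\|y\|,\qquad\|tx\|=|t|^p\|x\|.
\]
Thus $\|\cdot\|$ is the $p$-th power of the usual quasi-norm. By the Aoki--Rolewicz theorem, every quasi-Banach space is of this form for some $p$ (see \cite{KPR}). The space $L_p(X)$ of strongly measurable $f:[0,1]\to X$ with $\|f\|:=\int\|f(\omega)\|\,d\omega<\infty$ is a $p$-Banach space, and it contains $X$ as the constant functions. We write $L_p=L_p(\R)$. The inclusion $L_p\subseteq L_0$ is continuous, so all compact sets that we construct in $L_p$ also serve as examples in $L_0$.

The usual norms of $\ell_1$ and $L_2$ are denoted by $|\cdot|_1$ and $|\cdot|_2$. On a probability space we have $\|f\|\le|f|_2^p$. We write $A\subseteq_\varepsilon B$ if $\dist(a,B)\le\varepsilon$ for all $a\in A$.

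Given $r,L\in\N$, let $N=2^{rL}$, and let $J_1,\dots,J_N$ be independent random variables on $[0,1]$ with $\PP(J_i=j)=2^{-j}$ for $j\ge1$. For $1\le k\le r$ and $1\le i\le N$ put
\[
g_{k,i}=\frac{2^{J_i}}{L}\,\mathbf 1_{\{(k-1)L<J_i\le kL\}},\qquad
h_{k,i}=g_{k,i}+1-\frac1N\sum_{l=1}^Ng_{k,l}.
\]
These variables take finitely many values, and $\E g_{k,i}=1$. Hence
\begin{equation}\label{eq:means}
\E h_{k,i}=1,\qquad\frac1N\sum_{i=1}^Nh_{k,i}=1.
\end{equation}
Define continuous functions $\theta_k:[0,1]\to[0,1]$ by $\theta_k(0)=1$ and
\[
\theta_k(t)=\min\Big\{1,\max\Big\{0,\frac{\log_2(1/t)}{L}-(k-1)\Big\}\Big\}.
\]

The next lemma says that $h_{k,i}$, when it is given weight $t$ in a sum, behaves like the constant $\theta_k(t)$. The use of independent heavy-tailed variables for this purpose is due to Roberts (see \cite{Roberts76,KPR}). Sums weighted by a Lipschitz function of $\log(1/t)$ come from the twisted sums of Ribe \cite{Ribe} and of Kalton and Peck \cite{KP79}. In the second part we allow coefficients from an arbitrary compact convex set, and combine compactness with concentration of measure in the spirit of \cite{GM}.

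\begin{lemma}\label{lem:needle}
Let $1\le k\le r$, and let $\lambda_1,\dots,\lambda_N\ge0$ satisfy $\sum_i\lambda_i\le1$.
\begin{enumerate}
\item[(a)] Suppose that $X$ is the $L_p$ space of a probability measure (for instance $X=\R$), and that $u_i\in X$ satisfy $|u_i|_2\le M$. Then, with $c$ depending only on $p$,
\[
\Big\|\sum_i\lambda_i\big(h_{k,i}-\theta_k(\lambda_i)\big)u_i\Big\|\le cM^pL^{-p}.
\]
\item[(b)] Let $C$ be a nonempty compact convex subset of a $p$-Banach space $X$, and let $\varepsilon>0$. There is $L_0$, depending only on $p$, $C$ and $\varepsilon$, with the following property. If $L\ge L_0$ and $u_1,\dots,u_N\in C$, then for some $u\in C$
\[
\Big\|\sum_i\lambda_ih_{k,i}u_i-\Big(\sum_i\lambda_i\theta_k(\lambda_i)\Big)u\Big\|\le\varepsilon.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$, ignore the terms with $\lambda_i=0$, and write $c$ for constants that depend only on $p$. Split $\lambda_ig_i=a_i+b_i$, where $a_i=\lambda_ig_i\mathbf 1_{\{\lambda_i2^{J_i}\le1\}}$. Then
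\[
\E a_i^2\le\frac{\lambda_i^2}{L^2}\sum_{2^j\le1/\lambda_i}2^j\le\frac{2\lambda_i}{L^2},\qquad
\E b_i^p\le\frac{\lambda_i^p}{L^p}\sum_{2^j>1/\lambda_i}2^{j(p-1)}\le\frac{c\lambda_i}{L^p}.
\]
Counting the integers $j\in((k-1)L,kL]$ with $2^j\le1/\lambda_i$ gives $|\E a_i-\lambda_i\theta(\lambda_i)|\le\lambda_i/L$. The variable $e=h_i-g_i$ does not depend on $i$, and $\E e^2\le\E g_1^2/N\le2/L^2$.

Let $B$ be the ball of radius $M$ in $L_2$ in case (a), and the compact set $\co(C\cup-C)$ in case (b). Put $\beta=\sup_{u\in B}\|u\|$ and $S=\sum_ia_iu_i$. Since $\sum_i\lambda_iu_i\in B$,
\begin{equation}\label{eq:trunc}
\Big\|\sum_i\lambda_ih_iu_i-S\Big\|=\Big\|\sum_ib_iu_i+e\sum_i\lambda_iu_i\Big\|\le c\beta L^{-p}.
\end{equation}
In case (a) we have $\beta\le M^p$. By independence $\E|S-\E S|_2^2\le2M^2/L^2$, while $|\E S-\sum_i\lambda_i\theta(\lambda_i)u_i|_2\le M/L$. This proves (a).

In case (b), write $2B$ as a union of $q$ sets of diameter at most $\varepsilon/2$, where $q$ depends only on $C$ and $\varepsilon$. Put $\sigma=\sum_ia_i$ and $\bar\theta=\sum_i\lambda_i\theta(\lambda_i)$. Then
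\[
S\in\sigma C,\qquad\E\sigma\le1,\qquad\E(\sigma-\bar\theta)^2\le3/L^2.
\]
Since $\PP(\sigma\le2)\ge1/2$, one of the $q$ sets, say $A$, satisfies $\PP(S\in A)\ge1/(2q)$. Hence there is $\omega_0$ with $S(\omega_0)\in A$ and $(\sigma(\omega_0)-\bar\theta)^2\le6q/L^2$. Write $S(\omega_0)=\sigma(\omega_0)u$ with $u\in C$.

Let $|\cdot|_B$ be the Minkowski functional of $B$, which is a norm on the span of $B$. Put $\psi=\inf_{y\in A}|S-y|_B$. This is a function of the independent variables $a_i$ that is $1$-Lipschitz in each of them. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that $\Var\psi\le\frac12\sum_i\E(\psi-\psi_i)^2$, where $\psi_i$ is obtained by replacing $a_i$ with an independent copy. Therefore $\Var\psi\le\sum_i\Var a_i\le2/L^2$. As $\psi$ vanishes with probability at least $1/(2q)$, we get $(\E\psi)^2\le4q/L^2$. Finally, $\|S(\omega)-S(\omega_0)\|\le\beta\psi(\omega)^p+\varepsilon/2$ for every $\omega$, so
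\[
\|S-\bar\theta u\|\le\varepsilon/2+\beta(4q/L^2)^{p/2}+\beta(6q/L^2)^{p/2}.
\]
Together with \eqref{eq:trunc}, this proves (b).
\end{proof}

We will use these variables infinitely many times. To do so, we identify $L_p(X)$ with the corresponding space over $\Omega=[0,1]^\N$, and at stage $n$ of a construction we take the variables $h_{k,i}$ to be functions of the $n$-th coordinate. Lemma~\ref{lem:needle} is then applied with $X$ replaced by the space of functions of the first $n-1$ coordinates.

\section{The question of density}\label{sec:main}

\subsection{The density theorem}

\begin{theorem}\label{thm:main}
Let $G$ and $D\ne\emptyset$ be disjoint compact convex subsets of a $p$-Banach space $X$, and suppose that $G$ is a (possibly empty) face of $C=\co(G\cup D)$. For every $\varepsilon>0$ there is a compact convex set $K\subseteq L_p(X)$ such that $C\subseteq K\subseteq_\varepsilon C$, the set $G$ is a face of $K$, and
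\[
\fri K=K\setminus G.
\]
\end{theorem}

We record some consequences before giving the proof. Taking $G=\emptyset$, we see that every nonempty compact convex subset of $X$ is contained in a compact convex subset of $L_p(X)$ with all nonempty faces dense.

\begin{corollary}\label{cor:main}
For $0\le p<1$ there is a compact convex set $K\subseteq L_p$ with more than one point such that $\fri K=K$. Every nonempty face of $K$ is dense, $K$ is the convex hull of each of its nonempty relatively open subsets, and every upper semicontinuous quasiconvex function on $K$ is constant.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $X=\R$, $G=\emptyset$ and $D=[0,1]$, and then use Corollary~\ref{cor:equiv}. If $f$ is upper semicontinuous and quasiconvex and $f(x)<f(y)$, then $\{f<f(y)\}$ is a nonempty proper open convex subset of $K$, which is impossible.
\end{proof}

\begin{corollary}\label{cor:chain}
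For every $n\in\N$ there is a compact convex subset of $L_p$ whose facial partition has exactly $n$ classes, and in which the closures of the nonempty faces form a chain of $n$ faces.
\end{corollary}

\begin{proof}
Let $K_1$ be a point. Given $K_n$, apply Theorem~\ref{thm:main} with $X=L_p\oplus\R$, $G=K_n\times\{0\}$ and $D=\{(0,1)\}$, noting that $L_p(X)$ is isomorphic to $L_p$. The faces of the resulting set $K_{n+1}$ that are not dense are exactly the faces of $G$.
\end{proof}

By contrast, a compact convex set in a locally convex space with a finite facial partition has finitely many extreme points. It is therefore a polytope, and by Euler's formula the number of classes is odd.

\subsection{The construction}

As in Roberts' construction, we repeatedly write an old point as the average of many new points. The new feature is that an average of \emph{some} of the new points is located according to how many of them take part. As this number grows, the average visits prescribed points $w_1,w_2,\dots$, in the same order at every stage. A face that involves enough new points therefore comes close to $w_1,\dots,w_k$.

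After a translation we may assume that $0\in D$. We build finite index sets $I_0\subseteq I_1\subseteq\cdots$ and nonempty compact convex sets $C_\iota$, $\iota\in I_n$, which we call \emph{pieces}. We start with $I_0=\{o,d,*\}$ and
\[
C_o=\{0\},\qquad C_d=D,\qquad C_*=G,
\]
omitting the index $*$ if $G=\emptyset$. Let $\Delta_n$ be the simplex of probability vectors on $I_n$, and put
\[
C[\lambda]=\sum_{\iota\in I_n}\lambda(\iota)C_\iota\quad(\lambda\in\Delta_n),\qquad
P_n=\bigcup_{\lambda\in\Delta_n}C[\lambda]=\co\bigcup_{\iota\in I_n}C_\iota.
\]
These sets are compact and convex, and $P_0=C$.

At stage $n\ge1$ we are given a number $\varepsilon_n>0$, with $\varepsilon_1=\varepsilon/2$. We choose indices $\alpha(n)\in I_{n-1}\setminus\{o,*\}$ and $\kappa(n)\in I_{n-1}\setminus\{o\}$, and a point $w_n\in C_{\kappa(n)}$. Each piece is separable, so the usual bookkeeping ensures that, at the end of the construction,
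\begin{itemize}
\item every index other than $o$ and $*$ equals $\alpha(n)$ for some $n$;
\item for every index $\iota\ne o$, the set $\{w_n\,|\,\kappa(n)=\iota\}$ is dense in $C_\iota$.
\end{itemize}

Take the variables of Section~\ref{sec:needles} with $r=2n+1$ and with $L=L_n$ to be specified below, and write $N_n=2^{(2n+1)L_n}$. Let $B_n=\{n\}\times\{1,\dots,N_n\}$ and $I_n=I_{n-1}\cup B_n$. The new pieces are $C_{(n,i)}=\varphi_{n,i}(C_{\alpha(n)})$, where
\[
\varphi_{n,i}(u)=\sum_{k=1}^n(h_{2k-1,i}-h_{2k,i})w_k+h_{2n+1,i}u.
\]
By \eqref{eq:means},
\begin{equation}\label{eq:average}
u=\frac1{N_n}\sum_{i=1}^{N_n}\varphi_{n,i}(u).
\end{equation}

Put $\tau_k=\theta_{2k-1}-\theta_{2k}$ for $k\le n$, and $\tau_{n+1}=\theta_{2n+1}$. Consider these as functions of $s=L_n^{-1}\log_2(1/t)$. For $k\le n$, the function $\tau_k$ is a tent supported on $[2k-2,2k]$, with value $1$ at $s=2k-1$. The function $\tau_{n+1}$ vanishes for $s\le2n$. In particular, at most one of them is nonzero at any point. For $t\in[0,1]$ define
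\[
\gamma_n(t)=\sum_{k=1}^n\tau_k(t)\delta_{\kappa(k)}+\tau_{n+1}(t)\delta_{\alpha(n)}+\Big(1-\sum_{k=1}^{n+1}\tau_k(t)\Big)\delta_o\in\Delta_{n-1}.
\]
For $t,t'>0$ we have
\begin{equation}\label{eq:slow}
|\gamma_n(t)-\gamma_n(t')|_1\le\frac2{L_n}\,|\log_2(t/t')|.
\end{equation}
Define a continuous, nonlinear map $T_n:\Delta_n\to\Delta_{n-1}$ by
\[
T_n\lambda=\lambda|_{I_{n-1}}+\sum_{\iota\in B_n}\lambda(\iota)\gamma_n(\lambda(\iota)).
\]

Apply Lemma~\ref{lem:needle}(a) to the scalar coefficients of $w_1,\dots,w_n$, and Lemma~\ref{lem:needle}(b) to $C_{\alpha(n)}$. For all sufficiently large $L_n$ we obtain the following. Whenever $\lambda_i\ge0$, $\sum_i\lambda_i\le1$ and $u_i\in C_{\alpha(n)}$, there is $u\in C_{\alpha(n)}$ with
\[
\Big\|\sum_i\lambda_i\varphi_{n,i}(u_i)-\sum_{k=1}^nm_kw_k-m_{n+1}u\Big\|\le\varepsilon_n,
\qquad\text{where }m_k=\sum_i\lambda_i\tau_k(\lambda_i).
\]
Write $\nu_S$ for the uniform probability vector on a set $S$. The last estimate gives
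\begin{align}
C[\lambda]&\subseteq_{\varepsilon_n}C[T_n\lambda]&&\text{for all }\lambda\in\Delta_n,\label{eq:retract}\\
C[\nu_S]&\subseteq_{\varepsilon_n}\{w_k\}&&\text{if }k\le n,\ S\subseteq B_n,\ |S|=2^{(2k-1)L_n}.\label{eq:visit}
\end{align}
We fix such an $L_n$, requiring also that
\begin{equation}\label{eq:large}
L_n\ge n+1,\qquad L_n\ge2^{n+1}(m+1+\log_2N_m)\quad\text{for }1\le m<n.
\end{equation}

It remains to choose $\varepsilon_{n+1}\le\varepsilon_n/2$. If $G=\emptyset$, any positive choice will do, so suppose that $G\ne\emptyset$. The elements of $P_n$ are simple functions on $\Omega$, so their expectations are defined. By \eqref{eq:means} and independence, $\E\varphi_{n,i}(u)=\E u$. Hence, by induction, $\E$ maps every piece other than $G$ into $D$. Since $G$ is a face of $C$ disjoint from $D$, it follows that $G=\{x\in P_n\,|\,\E x\in G\}$, and this set is a face of $P_n$. By compactness we can choose $\varepsilon_{n+1}$ so that for $x,y\in P_n$
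\begin{equation}\label{eq:keepface}
\dist\big(\tfrac12(x+y),G\big)\le4\varepsilon_{n+1}\quad\Longrightarrow\quad\dist(x,G)\le1/n.
\end{equation}
This completes stage $n$.

Let $K=\overline{\bigcup_nP_n}$. By \eqref{eq:retract} we have $K\subseteq_{2\varepsilon_{n+1}}P_n$ for all $n\ge0$. Thus $K$ is compact and convex, and $C\subseteq K\subseteq_\varepsilon C$. If $x,y\in K$ and $\frac12(x+y)\in G$, then approximating $x$ and $y$ in $P_n$ and using \eqref{eq:keepface} gives $x,y\in G$. A convex subset with this midpoint property is a face. So $G$ is a closed face different from $K$, and $\fri K\subseteq K\setminus G$.

\subsection{Density of the minimal faces}

The closed convex hull of the points $w_k$ is $K$. A face is therefore dense as soon as its closure contains every $w_k$.

\begin{lemma}\label{lem:piece}
If a face $F$ of $K$ meets a piece $C_\iota$ with $\iota\ne*$, then $F$ is dense in $K$.
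\end{lemma}

\begin{proof}
Since $C_o\subseteq C_d$, we may assume that $\iota=\alpha(n)$ for some $n$. By \eqref{eq:average}, $F$ meets all the pieces indexed by $B_n$. Each of these indices equals $\alpha(n')$ for some $n'>n$, so the same conclusion holds for infinitely many $n$. For such $n$, \eqref{eq:visit} gives $\dist(w_k,F)\le\varepsilon_n$ for all $k\le n$.
\end{proof}

The main difficulty lies with the points whose minimal face meets none of these pieces. To describe them we use the inclusion
\begin{equation}\label{eq:move}
C[\lambda]\subseteq C[\mu]+|\lambda-\mu|_1(K-K)\qquad(\lambda,\mu\in\Delta_n),
\end{equation}
which is obtained by changing the weights of a convex combination while keeping its points.

\begin{lemma}\label{lem:thread}
For every $x\in K$ there are $\lambda^n\in\Delta_n$, $n\ge0$, such that $T_n\lambda^n=\lambda^{n-1}$ for $n\ge1$ and $\dist(x,C[\lambda^n])\to0$.

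Suppose moreover that $\mu^n\in\Delta_n$ satisfy $\mu^n\le M\lambda^n+e_n\delta_o$ for all large $n$, where $M>1$ and $e_n\to0$. Then $F_{\min}(x,K)$ contains a cluster point of some sequence $y_n\in C[\mu^n]$.
\end{lemma}

\begin{proof}
Choose $\nu^j\in\Delta_j$ with $\dist(x,C[\nu^j])\to0$. Along a diagonal subsequence, $T_{n+1}\cdots T_j\nu^j$ converges for every $n$ to some $\lambda^n$. The continuity of $T_n$ gives $T_n\lambda^n=\lambda^{n-1}$. By \eqref{eq:retract} and \eqref{eq:move}, $\dist(x,C[\lambda^n])\le2\varepsilon_{n+1}$.

Now take $u_\iota^n\in C_\iota$ such that $x_n=\sum_\iota\lambda^n(\iota)u^n_\iota\to x$, and put $y_n=\sum_\iota\mu^n(\iota)u^n_\iota$. Since $u_o^n=0$, we have $Mx_n-y_n\in(M-1+e_n)K$. Any cluster point $y$ of $(y_n)$ satisfies $Mx-y\in(M-1)K$, and so $y\in F_{\min}(x,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in K\setminus G$ and $F=F_{\min}(x,K)$. We must show that $F$ is dense. Take $(\lambda^n)$ from Lemma~\ref{lem:thread}. For each index $\iota$ the sequence $\lambda^n(\iota)$ is nonincreasing. If its limit is positive for some $\iota\ne*$, then Lemma~\ref{lem:thread} with $\mu^n=\delta_\iota$ shows that $F$ meets $C_\iota$, and Lemma~\ref{lem:piece} applies. If $\lambda^n(*)\to1$, then $x\in G$. We may therefore assume that
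\begin{equation}\label{eq:escape}
\lambda^n(\iota)\to0\quad\text{for all }\iota\ne*,\qquad\lim_n\lambda^n(*)<1,
\end{equation}
where $\lambda^n(*)=0$ if $G=\emptyset$.

\medskip\noindent\emph{Step 1: a random sequence of indices.}
Define $\pi_n:I_n\to I_{n-1}$ to be the identity on $I_{n-1}$. For $\iota\in B_n$ let $s=L_n^{-1}\log_2(1/\lambda^n(\iota))\in[0,\infty]$, and put
\[
\pi_n(\iota)=\begin{cases}\kappa(k),&2k-2\le s<2k,\quad1\le k\le n,\\ \alpha(n),&s\ge2n.\end{cases}
\]
Then $\gamma_n(\lambda^n(\iota))$ is supported on $\{o,\pi_n(\iota)\}$, and $\pi_n^{-1}(o)=\{o\}$. Consequently the image measure $(\pi_n)_\#\lambda^n$ dominates $\lambda^{n-1}$ outside $o$.

For $m\le n$ write $\pi_{m,n}=\pi_{m+1}\circ\dots\circ\pi_n$. Outside $o$, the vectors $(\pi_{m,n})_\#\lambda^n$ are nondecreasing in $n$, and their mass at $o$ is $\lambda^n(o)\to0$. They therefore converge to some $\hat\lambda^m\in\Delta_m$, and
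\begin{equation}\label{eq:hat}
\hat\lambda^m(o)=0,\qquad\hat\lambda^m\ge\lambda^m\text{ outside }o,\qquad(\pi_m)_\#\hat\lambda^m=\hat\lambda^{m-1}.
\end{equation}
In particular, $|\hat\lambda^m-\lambda^m|_1=2\lambda^m(o)\to0$. By Kolmogorov's extension theorem there are random indices $\xi_n\in I_n$ with laws $\hat\lambda^n$ such that $\pi_n(\xi_n)=\xi_{n-1}$.

The probability that $\xi_n$ is eventually equal to $\iota$ is at most $\lim_n\lambda^n(\iota)$. By \eqref{eq:escape}, the event $\mathcal E$ that $(\xi_n)$ is not eventually constant has positive probability. Since $\pi_n$ fixes $I_{n-1}$, on $\mathcal E$ we have $\xi_n\in B_n$ infinitely often, and $\xi_n$ eventually stays outside each $I_m$.

Consider the ratios $\rho_n=\lambda^n(\xi_n)/\hat\lambda^n(\xi_n)\in[0,1]$. The index $\xi_{n-1}$ determines its predecessors, and
\[
\E(\rho_n\,|\,\xi_{n-1})=\frac{((\pi_n)_\#\lambda^n)(\xi_{n-1})}{\hat\lambda^{n-1}(\xi_{n-1})}\ge\rho_{n-1}.
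\]
Thus $(\rho_n)$ is a bounded submartingale with $\E\rho_n=1-\lambda^n(o)\to1$. By the martingale convergence theorem, $\rho_n\to1$ almost surely.

\medskip\noindent\emph{Step 2: many indices at one stage.}
Fix $k\in\N$ and $\eta\in(0,1/2)$. For $m\ge k$ let
\[
H_m=\{\iota\in B_m\,|\,(1-\eta)\hat\lambda^m(\iota)\le\lambda^m(\iota)\le2^{-2kL_m}\}.
\]
Almost surely on $\mathcal E$, for all large $m$ we have $\rho_m\ge1-\eta$ and $\pi_m(\xi_m)=\xi_{m-1}\notin\{\kappa(1),\dots,\kappa(k)\}$. If in addition $\xi_m\in B_m$, then $\xi_m\in H_m$ by the definition of $\pi_m$. So with positive probability $\xi_m\in H_m$ infinitely often. The Borel--Cantelli lemma gives $\sum_m\hat\lambda^m(H_m)=\infty$. Hence $\hat\lambda^m(H_m)\ge2^{1-m}$ for infinitely many $m$.

Fix such an $m$ and put $M=2^mN_m$. The indices $\iota\in H_m$ with $\hat\lambda^m(\iota)\ge1/M$ have total $\hat\lambda^m$-mass at least $2^{-m}$, and each has mass at most $2^{1-2kL_m}$. Their number is therefore at least $2^{2kL_m-m-1}$, which is at least $2^{(2k-1)L_m}$ by \eqref{eq:large}. Let $S$ consist of exactly $2^{(2k-1)L_m}$ of them.

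\medskip\noindent\emph{Step 3: a point of $F$ near $w_k$.}
Define $f:I_m\to[0,M]$ by $f(\iota)=1/(|S|\hat\lambda^m(\iota))$ for $\iota\in S$, and $f=0$ elsewhere. For $n\ge m$ put
\[
\mu^n(\iota)=f(\pi_{m,n}(\iota))\,\lambda^n(\iota),\qquad\iota\in I_n\setminus\{o\}.
\]
As $n\to\infty$, the sum of these numbers increases to $\sum_\iota f(\iota)\hat\lambda^m(\iota)=1$. Assign the missing mass to $o$. Then $\mu^n\in\Delta_n$, $\mu^n(o)\to0$, and $\mu^n\le M\lambda^n$ outside $o$. Since $S\subseteq H_m$, we also have $|\mu^m-\nu_S|_1\le2\eta$.

For $n>m$ we have
\[
\mu^{n-1}=\mu^n|_{I_{n-1}}+\sum_{\iota\in B_n}\mu^n(\iota)\gamma_n(\lambda^n(\iota)).
\]
Indeed, at an index $\iota'\ne o$ only the terms with $\pi_n(\iota)=\iota'$ contribute. There the identity is $\lambda^{n-1}=T_n\lambda^n$ multiplied by $f(\pi_{m,n-1}(\iota'))$. It then holds at $o$ as well, because both sides are probability vectors. By \eqref{eq:slow},
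\[
|T_n\mu^n-\mu^{n-1}|_1\le\frac2{L_n}\sum_{\iota\in B_n,\ \mu^n(\iota)>0}\mu^n(\iota)\Big|\log_2\frac{\mu^n(\iota)}{\lambda^n(\iota)}\Big|\le\frac2{L_n}(\log_2M+1)\le2^{-n}.
\]
Here the terms with $\mu^n(\iota)<\lambda^n(\iota)$ are estimated using $t\log_2(1/t)\le1$, and the last inequality follows from \eqref{eq:large}.

Now apply \eqref{eq:retract} and \eqref{eq:move} alternately to pass from $C[\mu^n]$ down to $C[\mu^m]$. Use \eqref{eq:move} once more to pass to $C[\nu_S]$, and finish with \eqref{eq:visit}. Since $K-K$ is convex and contains $0$, the errors coming from \eqref{eq:move} add up to an element of $(2^{-m}+2\eta)(K-K)$. The other errors add up to at most $\sum_{l\ge m}\varepsilon_l\le2\varepsilon_m$. Thus, for all $n\ge m$, every point of $C[\mu^n]$ is within distance
\[
2\varepsilon_m+(2^{-m}+2\eta)^p\diam K
\]
of $w_k$. By Lemma~\ref{lem:thread}, this number also bounds $\dist(w_k,F)$. We can take $m$ arbitrarily large and $\eta$ arbitrarily small, so $w_k\in\overline F$. As $k$ was arbitrary, $F$ is dense in $K$.
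\end{proof}

\section{Lattices of closed faces}\label{sec:lattices}

\subsection{The characterisation}

The closed faces of a compact convex set, including the empty face, form a complete lattice under inclusion. We compare these lattices with the following ones, whose definition involves no convexity.

\begin{definition}
Let $Z$ be a compact space and $R\subseteq Z^3$. A set $A\subseteq Z$ is \emph{$R$-stable} if $x,y\in A$ and $(x,y,z)\in R$ imply $z\in A$. We denote by $\mathcal S(Z,R)$ the lattice of closed $R$-stable subsets of $Z$.
\end{definition}

\begin{theorem}\label{thm:lattice}
Let $0\le p<1$. For a lattice $\mathcal L$ the following are equivalent.
\begin{enumerate}
\item\label{it:tvs} $\mathcal L$ is isomorphic to the lattice of closed faces of a metrizable compact convex set in a topological vector space.
\item\label{it:lp} $\mathcal L$ is isomorphic to the lattice of closed faces of a compact convex subset of $L_p$.
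\item\label{it:rel} $\mathcal L$ is isomorphic to $\mathcal S(Z,R)$ for a compact metrizable space $Z$ and a $\sigma$-compact set $R\subseteq Z^3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:finite}
Every finite lattice is isomorphic to the lattice of closed faces of a compact convex subset of $L_p$.
\end{corollary}

\begin{proof}
Let $Z$ be the lattice without its least element, and let $R=\{(x,y,z)\in Z^3\,|\,z\le x\vee y\}$. The stable sets are $\emptyset$ and the sets $\{z\in Z\,|\,z\le a\}$, $a\in Z$.
\end{proof}

\begin{example}
Each of the following lattices, with a new least element added for the empty face, satisfies condition~\ref{it:rel}.
\begin{itemize}
\item The chain $[0,1]$. Take $Z=[0,1]$ and $R=\{(x,y,z)\,|\,z\le x\}$.
\item The closed subgroups of a compact metrizable group $Z$. Take $R=\{(x,y,xy^{-1})\,|\,x,y\in Z\}$.
\item The closed subspaces of $\ell_2$. Let $Z$ be the unit ball with the weak topology, and let $R$ consist of the triples in which $z$ is a linear combination of $x$ and $y$. Bounding the coefficients shows that $R$ is $\sigma$-compact.
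\end{itemize}
\end{example}

\subsection{Proof of the characterisation}

Clearly \ref{it:lp} implies \ref{it:tvs}. To see that \ref{it:tvs} implies \ref{it:rel}, let $Z$ be the given convex set, and let $R$ consist of the triples with $z\in F_{\min}(\frac12(x+y),Z)$. By \eqref{eq:minface},
\[
R=\bigcup_{n\in\N}\Big\{(x,y,z)\in Z^3\,\Big|\,\Big(1+\frac1n\Big)\frac{x+y}2-\frac zn\in Z\Big\},
\]
so $R$ is $\sigma$-compact. A closed set is $R$-stable precisely when it is convex and contains the minimal face of each of its points, that is, when it is a face.

It remains to prove that \ref{it:rel} implies \ref{it:lp}. We may assume that $p>0$ and $Z\ne\emptyset$. Adding the triples $(x,x,x)$ does not change the stable sets, so we can write $R$ as an increasing union of nonempty compact sets $R_n$. For a compact metrizable space $V$, let $\Prob(V)$ be the set of Borel probability measures on $V$, with the weak* topology. The symbols $P_n$, $T_n$, $K$ and the parameters will now denote new objects, analogous to those of Section~\ref{sec:main}.

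\medskip\noindent\emph{The construction.}
We work in $L_p([0,1]\times\Omega)$, which is isometric to $L_p$. Choose a continuous map $v:Z\to L_2[0,1]$ such that $\mu\mapsto\int v\,d\mu$ is injective on $\Prob(Z)$. For example, let $v(z)=\sum_j2^{-j}f_j(z)e_j$, where $(f_j)$ is dense in the unit ball of $C(Z)$ and $(e_j)$ is orthonormal. Put $\beta(z)=\delta_z$.

We define compact metrizable spaces $V_n=Z\sqcup W_n$, starting with $W_0=\emptyset$, and extend $v$ and $\beta$ to continuous maps
\[
v:V_n\to L_2([0,1]\times\Omega),\qquad\beta:V_n\to\Prob(Z).
\]
The values of $v$ on $V_n$ will depend only on $[0,1]$ and the first $n$ coordinates of $\Omega$. For a finite measure $\mu$ on $V_n$ we write $v(\mu)=\int v\,d\mu$, an integral in $L_2$, and $\beta(\mu)=\int\beta\,d\mu$.

At stage $n$ let $U_n=W_{n-1}\sqcup R_n$. To each $u\in U_n$ attach two measures $a(u),b(u)\in\Prob(V_{n-1})$:
\[
\begin{array}{lll}
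a(u)=\delta_u,&b(u)=\beta(u),&\text{if }u\in W_{n-1},\\[2pt]
a(u)=\frac12(\delta_x+\delta_y),\quad&b(u)=\delta_z,\quad&\text{if }u=(x,y,z)\in R_n.
\end{array}
\]
Take the variables $h_i=h_{1,i}$ and the function $\theta=\theta_1$ of Section~\ref{sec:needles}, with $r=1$, $L=L_n$ and $N_n=2^{L_n}$. Let $W_n=U_n\times\{1,\dots,N_n\}$ and
\[
v(u,i)=h_i\,v(a(u))+(1-h_i)\,v(b(u)),\qquad\beta(u,i)=\beta(a(u)).
\]
Thus each $\beta(w)$ has the form $\frac12(\delta_x+\delta_y)$. Let $\E$ denote integration over $\Omega$. By \eqref{eq:means} and induction,
\begin{equation}\label{eq:children}
\frac1{N_n}\sum_iv(u,i)=v(a(u)),\qquad\E v(\mu)=v(\beta(\mu))\quad\text{for }\mu\in\Prob(V_n).
\end{equation}
The convex sets $P_n=v(\Prob(V_n))$ therefore increase. They are compact in $L_2$, so the topologies of $L_2$ and $L_p$ agree on each of them.

For $\lambda\in\Prob(V_n)$ put $\lambda_i=\lambda(U_n\times\{i\})$ and
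\[
T_n\lambda=\lambda|_Z+\int_{W_n}\big[\theta(\lambda_i)a(u)+(1-\theta(\lambda_i))b(u)\big]\,d\lambda(u,i).
\]
This defines a continuous map $T_n:\Prob(V_n)\to\Prob(V_{n-1})$. We have
\[
v(\lambda)-v(T_n\lambda)=\sum_i\lambda_i(h_i-\theta(\lambda_i))d_i\quad\text{with }d_i\in P_{n-1}-P_{n-1}.
\]
Given $\varepsilon_n>0$, where $\varepsilon_1=1$, Lemma~\ref{lem:needle}(a) allows us to choose $L_n$ so that
\begin{equation}\label{eq:retract2}
\|v(\lambda)-v(T_n\lambda)\|\le\varepsilon_n\quad\text{for all }\lambda\in\Prob(V_n).
\end{equation}
Since $\theta(1)=0$, this includes the estimate
\begin{equation}\label{eq:target}
\|v(u,i)-v(b(u))\|\le\varepsilon_n.
\end{equation}
Finally, by uniform continuity, choose $\varepsilon_{n+1}\le\varepsilon_n/2$ so that
\begin{equation}\label{eq:modulus}
x,y\in P_n,\quad\|x-y\|\le6\varepsilon_{n+1}\quad\Longrightarrow\quad|\E x-\E y|_2\le1/n.
\end{equation}
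By \eqref{eq:retract2}, the convex set $K=\overline{\bigcup_nP_n}$ is compact in $L_p$.

For $A\in\mathcal S(Z,R)$ put
\[
V_n^A=\{w\in V_n\,|\,\beta(w)(A)=1\},\qquad K_A=\overline{\bigcup_nv(\Prob(V_n^A))}.
\]
The sets $V_n^A$ are closed. The union increases by \eqref{eq:children}, so $K_A$ is convex. Since $A$ is stable, $T_n$ maps $\Prob(V_n^A)$ into $\Prob(V_{n-1}^A)$.

\medskip\noindent\emph{A measure attached to each point.}
A \emph{thread} for $x\in K$ is a sequence $\lambda^n\in\Prob(V_n)$ such that $T_n\lambda^n=\lambda^{n-1}$ and $\|x-v(\lambda^n)\|\le2\varepsilon_{n+1}$. By the diagonal argument of Lemma~\ref{lem:thread}, every $x\in K$ has a thread, and every $x\in K_A$ has one with $\lambda^n\in\Prob(V_n^A)$.

Given a thread, write $\nu_n=\lambda^n|_Z$ and $\sigma_n=\lambda^n|_{W_n}$. The definition of $T_n$ shows that
\begin{equation}\label{eq:monotone}
\nu_n\le\nu_{n-1},\qquad\sigma_{n-1}(O)\le\sigma_n(O\times\{1,\dots,N_n\})\quad\text{for Borel }O\subseteq W_{n-1}.
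\end{equation}
So the measures $\nu_n$ decrease to some $\nu_\infty$. Since $\beta(w,i)=\beta(w)$ for $w\in W_{n-1}$, the measures $\beta(\sigma_n)$ increase. Hence $\beta(\lambda^n)$ converges in total variation to the probability measure
\[
\beta_x=\nu_\infty+\sup_n\beta(\sigma_n).
\]

\begin{lemma}\label{lem:faces}
The measure $\beta_x$ does not depend on the thread, and the map $x\mapsto\beta_x$ is affine. For $A\in\mathcal S(Z,R)$ we have $K_A=\{x\in K\,|\,\beta_x(A)=1\}$. In particular, $K_A$ is a closed face of $K$, and $A=\{z\in Z\,|\,v(z)\in K_A\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:children}, $\E v(\lambda^n)\to v(\beta_x)$ in $L_2$. By \eqref{eq:modulus}, it follows that $\E x_n\to v(\beta_x)$ for every sequence $x_n\in P_n$ with $\|x-x_n\|\le4\varepsilon_{n+1}$. Since $v$ is injective on $\Prob(Z)$, the measure $\beta_x$ depends only on $x$. If $x=tx'+(1-t)x''$, we can take for $x_n$ the same convex combination of the approximations given by threads for $x'$ and $x''$. This shows that $x\mapsto\beta_x$ is affine.

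If $x\in K_A$, then a thread in $\Prob(V_n^A)$ gives $\beta_x(A)=1$. Conversely, suppose that $\beta_x(A)=1$, and take any thread for $x$. Since $\beta(\sigma_n)\le\beta_x$, each $\sigma_n$ is carried by $V_n^A$. For $(u,i)\in V_n^A$, both $a(u)$ and $b(u)$ are carried by $V_{n-1}^A$. Hence each difference $\nu_{n-1}-\nu_n$ is carried by $A$. So is $\nu_\infty\le\beta_x$, and therefore so is every $\nu_n$. Thus $\lambda^n\in\Prob(V_n^A)$ for all $n$, and $x\in K_A$.

The affine function $x\mapsto\beta_x(A)$ is bounded above by $1$, so the set $K_A$ where it equals $1$ is a face. The last assertion follows from $\beta_{v(z)}=\delta_z$.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $F$ be a closed face of $K$, and let $A=\{z\in Z\,|\,v(z)\in F\}$. Then $A\in\mathcal S(Z,R)$ and $F=K_A$.
\end{lemma}

\begin{proof}
The set $A$ is closed. Let $u=(x,y,z)\in R$ with $x,y\in A$. For all large $n$ we have $u\in R_n$. By \eqref{eq:children} the points $v(u,i)$ of stage $n$ lie in $F$, and by \eqref{eq:target} they are within $\varepsilon_n$ of $v(z)$. Hence $z\in A$, and $A$ is stable. Induction on $n$, using \eqref{eq:children}, gives $v(w)\in F$ for all $w\in V_n^A$. Since $F\cap P_n$ is convex and closed in $L_2$, it follows that $K_A\subseteq F$.

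Now let $x\in F$, with a thread $(\lambda^n)$. By Lemma~\ref{lem:faces}, it suffices to show that $\nu_\infty$ and all $\beta(\sigma_m)$ are carried by $A$. As in Lemma~\ref{lem:thread}, if probability measures $\mu^l$ satisfy $\mu^l\le M\lambda^l$ for a fixed $M$ and all large $l$, then all cluster points of $v(\mu^l)$ lie in $F$. Apply this to the normalised restrictions of $\nu_\infty$ to small neighbourhoods of a point $z\in\supp\nu_\infty$. We obtain $v(z)\in F$, so $\nu_\infty$ is carried by $A$.

Next let $w\in\supp\sigma_m$ and put $y=v(\beta(w))$. It is enough to prove that $y\in F$. Indeed, if $\beta(w)=\frac12(\delta_z+\delta_{z'})$, then $y$ is the midpoint of $v(z)$ and $v(z')$, and $y\in F$ gives $z,z'\in A$.

Fix $n>m$. By \eqref{eq:monotone} there is a point $w'=(w,i_{m+1},\dots,i_n)$ in $\supp\sigma_n$. We have $\beta(w')=\beta(w)$, and $\|v(w')-y\|\le\varepsilon_n$ by \eqref{eq:target}. Choose a neighbourhood $O$ of $w'$ in $W_n$ on which $v$ and $v\circ\beta$ differ from their values at $w'$ by at most $\varepsilon_n^{1/p}$ in the norm of $L_2$. For $l>n$ put
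\[
O_l=O\times\prod_{j=n+1}^l\{1,\dots,N_j\}\subseteq W_l,
\]
and let $\mu^l$ be the normalised restriction of $\lambda^l$ to $O_l$. By \eqref{eq:monotone}, $\mu^l\le\lambda^l/\sigma_n(O)$. So the cluster points of $v(\mu^l)$ lie in $F$.

For $u\in W_{j-1}$, the map $T_j$ divides the mass at $(u,i)$ between $\delta_u$ and $\beta(u)$, and it leaves the mass on $Z$ in place. Therefore
\[
T_{n+1}\cdots T_l\mu^l=\mu'+\beta(\mu''),
\]
where $\mu'$ and $\mu''$ are nonnegative measures on $O$ whose masses add up to $1$. By the choice of $O$, the image of this measure under $v$ is within $\varepsilon_n$ of the segment $[v(w'),y]$, and hence within $2\varepsilon_n$ of $y$. By \eqref{eq:retract2}, $\|v(\mu^l)-y\|\le3\varepsilon_n$. Thus $\dist(y,F)\le3\varepsilon_n$ for every $n>m$, and $y\in F$.
\end{proof}

By Lemmas~\ref{lem:faces} and~\ref{lem:onto}, the maps $A\mapsto K_A$ and $F\mapsto\{z\in Z\,|\,v(z)\in F\}$ are mutually inverse, and both preserve inclusion. This completes the proof of Theorem~\ref{thm:lattice}.\qed

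\section{Conclusions}

Compactness alone does not force a convex set to have a point outside its face relative interior. For metrizable compact convex sets, it also places no restriction on the lattice of closed faces beyond the one that comes directly from the definition of a face. Local convexity, on the other hand, guarantees a point outside the face relative interior for every bounded sequentially complete convex set with more than one point, even when there are no support points.

Two questions remain open. First, the set in Corollary~\ref{cor:main} is the convex hull of each nonempty relatively open subset $U$, but our proof gives no bound on the number of terms in the convex combinations. We do not know whether there is an example in which this number is bounded in terms of $U$ alone. Second, Theorem~\ref{thm:lattice} concerns closed faces, whereas the facial partition is indexed by closures of faces. Corollary~\ref{cor:chain} realises finite chains by sets in which these two families coincide. We do not know whether this can be done for every finite lattice.

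\end{document}
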